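# A Short Proof of the $T^{3/4}$ Regret Bound for Markdown Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller faces an unknown unimodal, $L$-Lipschitz revenue function for $T$ rounds and may never raise the price. Jia, Li and Ravi showed that the minimax regret is $L^{1/4}T^{3/4}$ up to a logarithmic factor. The difficult half of this theorem is the lower bound. They derive it from a generalization of the Wald–Wolfowitz theorem, and Chen derives it, for $L=1$, from the divergence between stopped histories. We give a proof that needs neither sequential tests nor stopping times. It adds one curve to the bump curves that give the classical $T^{2/3}$ bound, and it uses the markdown constraint once, at the price $1/2$. The resulting bound, $L^{1/4}T^{3/4}/32$, holds for all $1\le L\le T$ and for randomized policies. We also include a complete proof of the upper bound.

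*Key words:* markdown pricing; minimax regret; continuum-armed bandits; lower bounds

## 1. Introduction

Suppose a seller must learn a demand curve while selling. If the revenue function is Lipschitz and prices move freely, the best possible regret over $T$ rounds is about $T^{2/3}$ (Kleinberg 2005). The lower bound has a familiar explanation: a small bump hidden on a flat curve takes a long time to find.

If prices may only fall and the revenue function is also unimodal, the rate becomes $T^{3/4}$ (Jia et al. 2021, Chen 2021). Both proofs of this lower bound abandon bumps. They follow the seller down the price range and show that, at each of many prices, she must pause to test whether she has just passed the peak. The pauses begin and end at random times, and handling those times is most of the work. This raises a question: **Does the $T^{3/4}$ lower bound require a sequential argument?**

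It does not. Hide a bump of height about $\varepsilon$ in one of $K\approx L/\varepsilon$ places among the high prices. Add one more curve, the *lure*, which is flat at high prices and has a large peak at a low price. A seller who leaves the high prices cannot return, so she must search for the bump before she can check for the lure. Searching takes about $K/\varepsilon^2$ rounds, each of which costs a constant if the lure is the true curve. Not searching costs about $\varepsilon T$ if there is a bump. The two costs balance at $\varepsilon=(L/T)^{1/4}$.

### 1.1. Our Contributions

1. **An Elementary Lower Bound:** We prove Theorem 3 of Jia et al. (2021), including its dependence on $L$, from two short lemmas (Theorem 2 below). The first contains the only use of the markdown constraint. The second holds for every policy and is proved from $\log u\le u-1$.

2. **Weaker Hypotheses:** The proof requires only that a price below $1/2$ is never followed by one at or above $1/2$. A single irreversible threshold therefore already forces regret of order $T^{3/4}$. The same lemmas also give a lower bound for penalized markups (Corollary 1).

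We claim no novelty for the upper bound (Theorem 1). Its proof is that of Jia et al., written out with constants so that both halves of their theorem can be checked here. We do not treat their extensions to finite inventory or smooth rewards.

Section 2 gives the model and the two theorems, and Sections 3 and 4 prove them. Section 5 treats markup penalties, and Section 6 concludes.

### 1.2. Previous Work

**Markdown Pricing:** Jia et al. (2021) and Chen (2021) found the $T^{3/4}$ rate independently. Jia et al. (2023) later studied parametric demand. The simplest earlier proof of the lower bound known to us is Chen's, which gives $T^{3/4}/32$ for $L=1$.

In both earlier proofs, two hard curves agree until the first of their peaks is reached and then separate for good. The full sales history can easily tell such curves apart, so it must be cut at a random time before two laws are compared. Our bump curves differ from a common base curve on one short interval only, so nothing needs to be cut. Table 1 compares the arguments.

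| | Hard curves | What is compared | Main tools |
|---|---|---|---|
| Jia et al. (2021) | Peaks sharing one flank | Truncated, colored subtrees of the policy's decision tree | Freezing at $T/2$, confident entrances, generalized Wald–Wolfowitz theorem |
| Chen (2021), $L=1$ | Peaks sharing one flank | Histories up to a stopping time | KL divergence, decomposed over the values of that time |
| **This work** | Bumps and one lure | Histories of fixed length | $\log u\le u-1$ |

*Table 1. Three proofs of the lower bound.*

**Multi-armed Bandits:** Our ingredients are borrowed. The bumps are those of Kleinberg (2005), and averaging over their location follows Auer et al. (2002). Lemma 2 is a standard change-of-measure estimate, which we prove from scratch. Its steps are special cases of the divergence decomposition (Lattimore and Szepesvári 2020, Lemma 15.1), the bound $\mathrm{KL}\le\chi^2$, and the Donsker–Varadhan inequality.

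**Streaming Bandits:** The lure comes from single-pass bandits with bounded memory. There, Maiti et al. (2020) and Wang (2023) hide a slightly better arm early in the stream and allow a much better arm to arrive last. Wang obtains $\Omega(K^{1/3}T^{2/3})$ for $K$ arms in this way. Our contribution is to see that this device fits within the unimodal Lipschitz class and replaces the sequential analysis of markdown pricing.

## 2. Model

We use the infinite-inventory model of Jia et al. (2021). In round $t=1,\dots,T$, a policy $\mathcal A$ posts a price $x_t\in[0,1]$ based on the past. It observes a demand $d_t\in[0,1]$ and earns $x_td_t$. Given the past, the law of $d_t$ depends only on $x_t$ and has mean $D(x_t)$. The *reward function* is $R(x)=xD(x)$. A *markdown policy* has $x_1\ge\dots\ge x_T$ almost surely.

**Definition 1 (Regret).** With $r^*=\max_xR(x)$, let
$$\operatorname{Reg}(\mathcal A,R)=\mathbb E\sum_{t=1}^T\big(r^*-R(x_t)\big).$$
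For a family $\mathcal F$, let $\operatorname{Reg}(\mathcal A,\mathcal F)$ be the supremum over instances with $R\in\mathcal F$.

### 2.1. Assumptions on the Reward Function

Call $R$ *unimodal* if it is non-decreasing up to some price $x^*$ and non-increasing afterwards. Let $\hat{\mathcal F}_L$ be the set of unimodal $L$-Lipschitz reward functions. Policies may depend on $L$ and $T$. Logarithms are natural.

### 2.2. The Policy

The Uniform Elimination policy $\mathrm{UE}_{s,\delta}$ of Jia et al. uses the $n=\lceil1/s\rceil$ grid prices $y_i=1-is$, for $0\le i<n$. It posts $y_0,y_1,\dots$ for $k=\lceil3\delta^{-2}\log T\rceil$ rounds each and records the average reward $\hat R_i$ at $y_i$. It halts at the first index $h$ such that
$$\hat R_h<\hat R_i-2\delta\quad\text{for some }i<h,\tag{1}$$
or at $h=n-1$ if there is no such index. It then posts $y_h$ in any rounds that remain.

### 2.3. Results

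The following are Theorems 1 and 3 of Jia et al. (2021), with explicit constants.

**Theorem 1 (Upper Bound).** *Let $L>0$, $T\ge2$, $\delta=\sqrt2\,T^{-1/4}(L\log T)^{1/4}$ and $s=\delta/(2L)$. Then*
$$\operatorname{Reg}(\mathrm{UE}_{s,\delta},\hat{\mathcal F}_L)\le13\,T^{3/4}(L\log T)^{1/4}.$$

**Theorem 2 (Lower Bound).** *Let $1\le L\le T$. There is a finite family $\mathcal M\subset\hat{\mathcal F}_L$, with Bernoulli demands, on which every markdown policy $\mathcal A$, deterministic or randomized, has*
$$\operatorname{Reg}(\mathcal A,\mathcal M)\ge\tfrac1{32}L^{1/4}T^{3/4}.$$

This range contains that of the original proof, whose curves require $L\ge1$ and whose key lemma assumes $T>2^{12}L$. For $L>T$, the case $L=T$ gives regret at least $T/32$, and regret never exceeds $T$. Taking the union of our families over $T$ gives a family that does not depend on the horizon.

## 3. Proof of Upper Bound (Theorem 1)

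We show that the regret is at most $9\delta T$, which suffices because $9\sqrt2<13$. No round loses more than $\min\{1,L\}$, so we may assume $\delta<\min\{1,L\}$. Then $n\le3L/\delta$ and $k\le5\delta^{-2}\log T$. Since $\delta^4T=4L\log T$, the number of rounds before halting is at most $nk\le\frac{15}4\delta T$.

Draw the first $k$ demands at every grid price in advance, so that all the $\hat R_i$ and $h$ are defined even if time runs out. By Hoeffding (1963), the average of $k$ independent $[0,1]$-valued variables differs from its mean by more than $\delta$ with probability at most $2e^{-2k\delta^2}\le2T^{-6}$. Hence, except with probability $2nT^{-6}$,
$$|\hat R_i-R(y_i)|\le\delta\quad\text{for all }i.\tag2$$

Assume (2). Let $y_m$ be the smallest grid price that is at least $x^*$, so that $R(y_m)\ge r^*-Ls$. Unimodality gives $R(y_0)\le\dots\le R(y_m)$. Thus (1) fails at every index up to $m$, and $h\ge m$. If $h>m$, then (1) failed at $h-1$, so $\hat R_{h-1}\ge\hat R_m-2\delta$ and
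$$R(y_h)\ge R(y_{h-1})-Ls\ge R(y_m)-4\delta-Ls\ge r^*-5\delta.$$
The bound $R(y_h)\ge r^*-5\delta$ also holds if $h=m$. The regret is therefore at most
$$nk+5\delta T+2nT^{-5}\le\tfrac{17}{16}nk+5\delta T\le9\delta T.\qquad\square$$

## 4. Proof of Lower Bound (Theorem 2)

Set $\varepsilon=(L/T)^{1/4}$ and $K=\lceil L/\varepsilon\rceil$. Since $1\le L\le T$ and $L/\varepsilon=\varepsilon^3T$,
$$1/T\le\varepsilon^2\le1\qquad\text{and}\qquad\varepsilon^3T\le K\le2L/\varepsilon.\tag3$$
So $[\frac12,1]$ contains $K$ disjoint open intervals $J_1,\dots,J_K$ of length $\varepsilon/(4L)$. Let $m_j$ be the midpoint of $J_j$. The family $\mathcal M$ consists of
$$\begin{aligned}
R_0(x)&=\min\{x,\tfrac14\}&&\text{(the base)},\\
R_j(x)&=R_0(x)+\big(\tfrac\varepsilon8-L|x-m_j|\big)^+,\quad1\le j\le K&&\text{(the bumps)},\\
R_\star(x)&=R_0(x)+\big(\tfrac18-|x-\tfrac38|\big)^+&&\text{(the lure)}.
\end{aligned}$$
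Each curve has at most one tent, placed on the flat part of $R_0$, so it is unimodal and $L$-Lipschitz. Each also satisfies $0\le R(x)\le x$. We may therefore take the demand at price $x$ to be Bernoulli with mean $D(x)=R(x)/x$, where $D(0)=1$. Subscripts on $D$, $\mathbb P$ and $\mathbb E$ indicate the curve.

Fix a deterministic policy $\mathcal A$. Let $N_j$ be the number of rounds with $x_t\in J_j$, and let $F_j=1-N_j/T$ be the fraction of rounds spent elsewhere. The first lemma says that the lure limits the time available for searching. The second says that a bump is missed unless its interval is searched.

**Lemma 1 (Searching Is Costly).** *If $\mathcal A$ is a markdown policy, then $\sum_{j=1}^K\mathbb E_0N_j\le8\operatorname{Reg}(\mathcal A,R_\star)$.*

**Lemma 2 (Searching Is Necessary).** *For any policy and any $1\le j\le K$, we have $\mathbb E_jF_j\ge\frac12-\varepsilon^2\,\mathbb E_0N_j$.*

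Under $R_j$, each round outside $J_j$ loses $\varepsilon/8$, so $\operatorname{Reg}(\mathcal A,R_j)\ge\frac{\varepsilon T}8\mathbb E_jF_j$. For a markdown policy, average over $j$ and apply Lemma 2, then Lemma 1 and $\varepsilon^3T\le K$:
$$\frac1K\sum_{j=1}^K\operatorname{Reg}(\mathcal A,R_j)\ \ge\ \frac{\varepsilon T}{16}-\frac{\varepsilon^3T}{8K}\sum_{j=1}^K\mathbb E_0N_j\ \ge\ \frac{\varepsilon T}{16}-\operatorname{Reg}(\mathcal A,R_\star).\tag4$$
The inequality between the two ends is linear in the regrets, so it extends to randomized policies by averaging over the random seed. It gives $2\operatorname{Reg}(\mathcal A,\mathcal M)\ge\varepsilon T/16=L^{1/4}T^{3/4}/16$. $\square$

### 4.1. Proof of Lemma 1

Let $E_t$ be the event that $x_1,\dots,x_t$ are all at least $\frac12$. Since $D_0=D_\star$ on $[\frac12,1]$, each demand sequence $(d_1,\dots,d_{t-1})$ that produces $E_t$ has the same probability under both curves. Hence $\mathbb P_0(E_t)=\mathbb P_\star(E_t)$.

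By the markdown constraint, $x_t\ge\frac12$ implies $E_t$. Under $R_\star$, round $t$ loses $\frac18$ on $E_t$. Therefore
$$\sum_j\mathbb E_0N_j\le\sum_t\mathbb P_0(E_t)=\sum_t\mathbb P_\star(E_t)\le8\operatorname{Reg}(\mathcal A,R_\star).\qquad\square$$

### 4.2. Proof of Lemma 2

Outside $J_j$, the means $D_0$ and $D_j$ agree. On $J_j$, both lie in $[\frac14,\frac34]$ and they differ by at most $\varepsilon/4$. So $\mathbb P_0$ and $\mathbb P_j$ give positive probability to the same demand sequences $d\in\{0,1\}^T$. For these sequences write
$$Z=\frac{\mathbb P_j(d)}{\mathbb P_0(d)}=\prod_{t=1}^TZ_t,$$
where $Z_t$ is the ratio of the two conditional probabilities of $d_t$.

If $x_t\notin J_j$, then $Z_t=1$. If $x_t\in J_j$, put $p=D_0(x_t)$ and $q=D_j(x_t)$. The inequality $\log u\le u-1$ gives
$$\mathbb E_0\Big[\log\frac1{Z_t}\,\Big|\,d_1,\dots,d_{t-1}\Big]\le\frac{p^2}q+\frac{(1-p)^2}{1-q}-1=\frac{(p-q)^2}{q(1-q)}\le\frac{\varepsilon^2}3.$$
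Summing over $t$ yields $\mathbb E_0\log Z\ge-\frac{\varepsilon^2}3\mathbb E_0N_j$.

Now apply the same inequality to $u=(1+F_j)Z$, and use $\log(1+f)\ge f/2$ for $f\in[0,1]$:
$$\mathbb E_jF_j=\mathbb E_0\big[(1+F_j)Z-1\big]\ \ge\ \mathbb E_0\log(1+F_j)+\mathbb E_0\log Z\ \ge\ \frac12-\Big(\frac1{2T}+\frac{\varepsilon^2}3\Big)\mathbb E_0N_j.$$
The lemma follows because $1/T\le\varepsilon^2$. $\square$

This completes the proof of Theorem 2.

**Remark 1 (Bernoulli Rewards).** In their lower bound, Jia et al. take the reward, rather than the demand, to be Bernoulli. Our proof covers that convention on reading $R$ for $D$ in Sections 4.1 and 4.2.

**Remark 2 (Decreasing Demand).** The model does not require $D$ to be non-increasing, but the $T^{3/4}$ rate survives this requirement. Run the construction with $L=\frac14$ and $T\ge4$, for which (3) still holds. Every curve is then $1$-Lipschitz and satisfies $xR'(x)\le R(x)$ away from its corners, so every $D$ is non-increasing. The bound becomes $T^{3/4}/(32\sqrt2)$.

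## 5. Dynamic Pricing with Markup Penalty

Jia et al. also allow price increases at a cost of $T^c$ each, where $c\in[0,1]$. Let $\operatorname{Reg}_c$ denote the regret plus the expected total penalty. The following gives the cases $c\ge2/3$ of their Theorem 7. The remaining case is the classical $\Omega(T^{2/3})$ bound, which needs no penalty.

**Corollary 1 (Penalized Markups).** *For $1\le L\le T$, every policy $\mathcal A$ has*
$$\operatorname{Reg}_c(\mathcal A,\mathcal M)\ge\min\big\{\tfrac14T^c,\ \tfrac1{32}L^{1/4}T^{3/4}\big\}.$$

*Proof.* First let $\mathcal A$ be deterministic. Let $\mathcal A'$ follow $\mathcal A$ until it first posts a price below $\frac12$, and then keep that price. Define $N_j$ and $F_j$ using $\mathcal A'$. The events $E_t$ are the same for both policies, so the display in Section 4.1 still gives $\sum_j\mathbb E_0N_j\le8\operatorname{Reg}_c(\mathcal A,R_\star)$.

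On each run, either $\mathcal A$ pays at least $T^c$, or it never marks up and so spends the fraction $F_j$ of its rounds outside $J_j$. Hence $\operatorname{Reg}_c(\mathcal A,R_j)\ge\mu\,\mathbb E_jF_j$, where $\mu=\min\{T^c,\varepsilon T/8\}$. Apply Lemma 2 to $\mathcal A'$ and use $8\mu\varepsilon^2\le K$ to obtain
$$\frac1K\sum_{j=1}^K\operatorname{Reg}_c(\mathcal A,R_j)\ge\frac\mu2-\operatorname{Reg}_c(\mathcal A,R_\star).$$
Like (4), this extends to randomized policies, and it gives $\operatorname{Reg}_c(\mathcal A,\mathcal M)\ge\mu/4$. $\square$

## 6. Conclusion

The $T^{2/3}$ and $T^{3/4}$ lower bounds come from the same search problem. Finding a bump of height $\varepsilon$ takes about $L/\varepsilon^3$ rounds. With unconstrained prices, each of those rounds costs about $\varepsilon$. With one irreversible threshold, each may cost a constant, because a much better price may lie on the other side. Balancing either total against $\varepsilon T$ gives the corresponding rate. Our argument leaves the factor $(\log T)^{1/4}$ between Theorems 1 and 2 unchanged.
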